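# On the optimal number of evaluations in the quasi–Monte Carlo search for extremum in the maximum metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for the global minimum point on the $d$-dimensional torus with the maximum metric, for functions with a known nondegeneracy constant $\theta\in(0,1)$. For $\theta\le2/3$, the least number of evaluations with which a deterministic search guarantees a small accuracy $\varepsilon$ is shown to be $(\lfloor2/\theta\rfloor-1)^d\ln(1/\varepsilon)$, up to factors depending only on $\theta$. For $\theta>2/3$ it has the order $d\ln(1/\varepsilon)$, plus an unavoidable initial cost that is exponential in $d$ and independent of $\varepsilon$. A cyclic search that knows neither $\theta$ nor $\varepsilon$ attains the same orders as $\varepsilon\to0$ for each fixed function.

## 1. Introduction

This paper concerns the cost of locating the global minimum point $x_*$ of a multi-extremal function $f:(0,1]^d\to\mathbb R$ to within a distance $\varepsilon$. Cost is measured by the number of evaluations of $f$. The function is assumed nondegenerate in the sense of Tikhomirov [8]: for each $r$, the points that are better than everything outside the $r$-neighborhood of $x_*$ include a ball of radius $\theta r$. We ask how the cost depends on $\varepsilon$ and $d$ together.

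We first recall the known rates. General methods of global search typically need a power of $1/\varepsilon$ evaluations [1, 2]. Under nondegeneracy assumptions, suitable Markov random searches need $O(\ln^2\varepsilon)$ or $O(|\ln\varepsilon|\ln|\ln\varepsilon|)$ evaluations [3, 4]. For functions of near-optimality dimension zero, optimistic partition methods have error $e^{-cn}$ after $n$ evaluations when the smoothness is known [5], and $e^{-cn/\ln n}$ when it is not [6]. There $c$ depends on the number of near-optimal cells of the partition.

The closest result is Theorem 2 of [8], which analyzes a variant of the localized grid search of Niederreiter and Peart [7]. For the maximum metric and cubic grids it gives

$$N(\varepsilon)\le\Big\lceil\frac{1+1/q}{\theta}\Big\rceil^d\Big\lceil\frac{\ln(\varepsilon/R)}{\ln q}\Big\rceil,\qquad 0<q<1,\quad R=\frac1{2(1+q)}.\tag{1}$$

Put $k=\lfloor2/\theta\rfloor-1$. For every $q$, the coefficient of $\ln(1/\varepsilon)$ in (1) is at least $(k+2)^d$, and hence at least $3^d$. We know of no better estimate for this class. Nets of exponential size are also used in the related Euclidean search with approximate distances [9]. Comparison-based methods with polynomial dependence on $d$ are known for monotone transforms of smooth strongly convex functions [10], and for functions whose coordinate sections are unimodal with a common minimum point [11]. Neither class allows other local minima.

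Let $N^*$ be the least number of evaluations with which some deterministic search guarantees accuracy $\varepsilon$ on the whole class. We prove that, in the maximum metric, for all $d\ge1$ and $\varepsilon<\varepsilon_0$,

$$c\,k^d\ln\frac1\varepsilon\le N^*\le C\,k^d\ln\frac1\varepsilon\qquad(0<\theta\le2/3),\tag{2}$$

$$c\Big(\theta^{-d}+d\ln\frac1\varepsilon\Big)\le N^*\le C\Big(d^2\ln(2d)\,\theta^{-d}+d\ln\frac1\varepsilon\Big)\qquad(2/3<\theta<1),\tag{3}$$

where $c,C,\varepsilon_0>0$ depend only on $\theta$. Thus, for each fixed $\theta$, the coefficient in (1) is reduced by a factor exponential in $d$, and the new coefficient has the optimal order. It is linear in $d$ exactly when $\theta>2/3$. Theorem 3 gives the corresponding improvement for the search without a priori information [8, Theorem 3].

The search in [8] centers each grid at the best point found. Our search instead certifies, for each coordinate, a whole row of good points along that direction. Such a row locates the coordinate of $x_*$ more accurately than a single point does. The $d$ rows are found together by the saddlepoint procedure of Bienstock et al. [12] (see also [13]), in the form given by Dallant et al. [14]. The lower bounds use the classical resisting oracle method [1], with test functions built for this class.

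## 2. Optimization Space

The optimization space is the torus $X=(0,1]^d$, with addition modulo 1 and the metric

$$\rho(x,y)=\max_{1\le j\le d}\min\{|x_j-y_j|,\,1-|x_j-y_j|\}.$$

Its diameter is $1/2$. The closed ball of radius $r$ about $x$ is $B_r(x)$. A ball of radius $r<1/2$ is a cube, that is, a product of arcs of length $2r$. We write $e_1,\dots,e_d$ for the coordinate vectors and put $\|x\|=\rho(x,0)$. A *grid* is a finite subset of $X$.

## 3. Objective Function

As in [8], every objective function $f:X\to\mathbb R$ is measurable, is bounded below and satisfies three conditions.

**Condition 1.** There is exactly one global minimum point $x_*$.

**Condition 2.** The point $x_*$ is a point of continuity of $f$.

**Condition 3.** For each $r>0$, we have $\inf\{f(x):x\notin B_r(x_*)\}>f(x_*)$.

## 4. Search Objective

Following [8], put

$$M_r=\{x\in B_r(x_*):f(x)<f(y)\text{ for all }y\notin B_r(x_*)\},$$

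and let $V^f(r)$ be the supremum of the radii of balls contained in $M_r$. The sets $M_r$ increase with $r$, and

$$x\in M_r,\quad f(y)\le f(x)\quad\Longrightarrow\quad y\in M_r.\tag{4}$$

So once a point of $M_\varepsilon$ has been evaluated, the best evaluated point stays in $M_\varepsilon\subset B_\varepsilon(x_*)$. If $V^f(r)\ge v$, then $M_r$ contains an *open* ball of radius $v$. To see this, take inscribed balls with radii increasing to $v$ and pass to a limit point of their centers.

A function is *nondegenerate* if $\liminf_{r\to0}V^f(r)/r>0$. For $0<\theta<1$, let $\mathcal F_\theta$ be the class of objective functions with

$$V^f(r)\ge\theta r\qquad(0<r<1/2).$$

For example, $\mathcal F_\theta$ contains $\rho(x,x_*)g(x)$ for every measurable $g:X\to[\theta,1]$. In general the inscribed balls need not be centered at $x_*$, and they may move as $r$ changes.

With $\theta$ we associate the numbers

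$$k=\lfloor2/\theta\rfloor-1\ge1,\qquad\delta=k+2-2/\theta\in(0,1].\tag{5}$$

Note that $(k+1)\theta\le2$, and that $k=1$ exactly when $\theta>2/3$.

A *deterministic search with $N$ evaluations* chooses $N$ points in turn and then an output point. Each choice may depend arbitrarily on the values already observed. We denote by $N^*=N^*(d,\theta,\varepsilon)$ the least $N$ for which some such search outputs a point of $B_\varepsilon(x_*)$ for every $f\in\mathcal F_\theta$.

## 5. Quasi–Monte Carlo Method of Search for Extremum

We need the following known fact ([12]; [14, Theorem 8]). Its proof is included because it describes a step of the search.

**Lemma 1.** *Let a real matrix $A$ have at most $n$ rows and at most $n$ columns. By inspecting at most $2n-1$ entries, one can find a number $T$ such that every row has an inspected entry $\ge T$ and every column has an inspected entry $\le T$.*

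**Proof.** By repeating rows or columns, assume that $A$ is $n\times n$. We keep a list of triples $(i,j,a)$ such that row $i$ has an inspected entry $\ge a$ and column $j$ has an inspected entry $\le a$. The initial list consists of the $n$ triples $(i,i,A(i,i))$.

Take two different triples $(i,j,a)$ and $(i',j',a')$, with $a$ the smallest and $a'$ the largest value in the list. Inspect $A(i,j')$ and replace both triples by $(i,j',a'')$, where $a''$ is the median of $a$, $A(i,j')$ and $a'$. The new triple is admissible because

$$\min\{a',A(i,j')\}\le a''\le\max\{a,A(i,j')\}.$$

After $n-1$ such steps one triple remains. Let $T$ be its value. At each step, all later values lie in $[a,a']$. Hence the discarded row $i'$ has an inspected entry $\ge a'\ge T$, and the discarded column $j$ has one $\le a\le T$. ∎

The parameters of the search are $\theta$, the number of stages $m$, a radius $r_1\in(0,1/2)$, and a first grid $Q_1$ that meets every open ball of radius $\theta r_1$. From now on

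$$q=\frac{k}{k+\delta},\qquad r_i=r_1q^{i-1}.$$

Let $p_i$ be the least positive integer for which

$$h_i:=\frac{2\theta r_i}{p_i+1}<\min\Big\{\frac{\delta\theta r_i}2,\ 1-2r_i\Big\}.\tag{6}$$

If $r_i\le1/2-\delta\theta/8$, the first term of the minimum is the smaller one, and $p_i=\lfloor4/\delta\rfloor$. This always holds for $i\ge2$, since then $r_i<q/2\le1/2-\delta\theta/4$.

At stage $i$, a *window* through $z$ in direction $j$ is one of the sets

$$W=\{z+(a+l)h_ie_j:\ l=0,\dots,p_i-1\},\qquad a\in\{1-p_i,\dots,0\}.$$

Its midpoint is $z+(a+(p_i-1)/2)h_ie_j$. For $z\in Q_i$ and $1\le j\le d$, put

$$A_i(z,j)=\min_W\max_{x\in W}f(x),$$

where the minimum is over these windows. One entry of the matrix $A_i$ costs at most $2p_i-1$ evaluations.

**Algorithm 1**

Step 1. $i\leftarrow1$.

Step 2. Apply Lemma 1 to $A_i$, computing only the inspected entries.

Step 3. For each $j$, take the smallest inspected entry of column $j$ and a window $W_j$ at which it is attained. Let $c_j$ be the $j$-th coordinate of the midpoint of $W_j$, and put $c=(c_1,\dots,c_d)$.

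Step 4. Let $\xi_i$ be a best point evaluated so far. If $i=m$, output $\xi_m$ and stop.

Step 5. Put $R_i=(1-\theta)r_i+h_i+r_{i+1}$ and

$$Q_{i+1}=c+\Big\{-R_i+\frac{2R_il}{k+1}:\ l=1,\dots,k\Big\}^d.$$

Set $i\leftarrow i+1$ and return to Step 2.

**Theorem 1.** *Suppose that $V^f(r_i)\ge\theta r_i$ for $1\le i\le m$. Then $\xi_i\in M_{r_i}$ for all these $i$. Stage $i$ uses at most $4p_i\max\{|Q_i|,d\}$ evaluations.*

**Proof.** The cost estimate follows from Lemma 1. For each $i$, choose an open ball $H_i\subset M_{r_i}$ of radius $\theta r_i$. By assumption, $Q_1$ meets $H_1$. We suppose that $z\in Q_i\cap H_i$ and show that $\xi_i\in M_{r_i}$ and, for $i<m$, that $Q_{i+1}$ meets $H_{i+1}$. Write $r,h,p$ for $r_i,h_i,p_i$.

*The selected windows lie in $M_r$.* Fix $j$. The set of real $t$ with $z+te_j\in H_i$ contains an open interval of length $2\theta r=(p+1)h$ that contains zero. This interval contains $p$ consecutive multiples of $h$, including zero. Hence some window through $z$ in direction $j$ lies in $H_i$.

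Consequently, each entry of row $z$ is at most the value of $f$ at some point of $H_i$. The number $T$ of Lemma 1 therefore satisfies $T\le f(x)$ for some $x\in M_r$. On every selected window $W_j$ we have $f\le T$. By (4), $W_j\subset M_r$ for all $j$, and $\xi_i\in M_r$.

*The windows locate $x_*$.* Number the points of $W_j$ consecutively. Their $j$-th coordinates differ from that of $x_*$, modulo 1, by numbers $v_0,\dots,v_{p-1}\in[-r,r]$. Each difference $v_{l+1}-v_l-h$ is an integer of absolute value at most $2r+h$. By (6) this bound is less than 1, so $v_l=v_0+lh$. The midpoint of this progression has absolute value at most $r-(p-1)h/2$. Thus

$$\rho(c,x_*)\le r-\frac{(p-1)h}2=(1-\theta)r+h.\tag{7}$$

*The next grid meets $H_{i+1}$.* By (5) and (6),

$$(1-\theta)r+h<\theta r\Big(\frac1\theta-1+\frac\delta2\Big)=\frac{k\theta r}2=\frac{(k+\delta)\theta r_{i+1}}2.$$

Adding $r_{i+1}=(k+2-\delta)\theta r_{i+1}/2$ gives $R_i<(k+1)\theta r_{i+1}$.

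We have $H_{i+1}\subset B_{r_{i+1}}(x_*)$. By (7), the $j$-th projection of $H_{i+1}-c$ is the image modulo 1 of an open interval of length $2\theta r_{i+1}$ inside $[-R_i,R_i]$. The $k$ points of Step 5 divide $[-R_i,R_i]$ into parts of length $2R_i/(k+1)<2\theta r_{i+1}$, so the interval contains one of these points. This holds for every $j$, and therefore $Q_{i+1}$ meets $H_{i+1}$. ∎

**Theorem 2.** *Let $f\in\mathcal F_\theta$ and $0<\varepsilon<1/4$. Take $r_1=1/2-\delta\theta/8$ and $m=1+\lceil\ln(r_1/\varepsilon)/\ln(1/q)\rceil$. Let $Q_1$ be the uniform cubic grid with $\max\{k,2\}$ points in each coordinate. Then Algorithm 1 outputs a point of $M_\varepsilon$, and its number of evaluations satisfies*

$$N(\varepsilon)\le\frac{16}\delta\max\{k,2\}^d+\frac{16(k+1)}{\delta^2}\max\{k^d,d\}\ln\frac1\varepsilon.\tag{8}$$

**Proof.** The grid $Q_1$ is admissible if $P:=\max\{k,2\}\,\theta(1-\delta\theta/4)>1$. There are three cases.

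- If $k=1$, then $P>2\cdot\frac23\cdot\frac34=1$.
- If $k=2$, then $\theta>1/2$ and $\delta\theta=4\theta-2$, so $P=1+(2\theta-1)(1-\theta)>1$.
- If $k\ge3$, then $k\theta>2k/(k+2)\ge6/5$ and $\theta\le1/2$, so $P>\frac65\cdot\frac78>1$.

Since $r_m\le\varepsilon$, Theorem 1 gives $\xi_m\in M_\varepsilon$. All $p_i$ equal $\lfloor4/\delta\rfloor$. The first stage therefore costs at most the first term of (8), and each later stage costs at most $16\delta^{-1}\max\{k^d,d\}$. Finally, $\ln(1/q)\ge1-q\ge\delta/(k+1)$, whence

$$m-1\le\frac{k+1}\delta\ln\frac1{2\varepsilon}+1\le\frac{k+1}\delta\ln\frac1\varepsilon.\qquad∎$$

**Comment 1.** 1. In (1) we have $\lceil(1+1/q)/\theta\rceil\ge k+2$. Also $(1+1/q)/(\theta\ln(1/q))\ge3/\theta\ge k+2$, because $1+x\ge3\ln x$. This justifies the estimate $(k+2)^d$ quoted in the Introduction.

2. Let $\theta=3/4$ and $d=10$. After the first stage, Algorithm 1 multiplies the radius by $3/4$ using at most $19\cdot23=437$ evaluations. In (1), a stage is charged at least $3^{10}=59049$ evaluations, and at that price the factor is no smaller than $4/5$.

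3. The gain concerns growth in $d$ at fixed $\theta$. In a low dimension, or for very small $\delta$, the bound (1) can be smaller than (8).

4. Algorithm 1 uses the values of $f$ only through comparisons.

For $\theta>2/3$, the term $2^d$ in (8) can be reduced by the usual random covering argument (compare [15]).

**Statement 1.** *There are $r_1$ and $Q_1$, depending only on $d$ and $\theta$, for which Theorem 2 holds with the first term of (8) replaced by $C_\theta d^2\ln(2d)\,\theta^{-d}$. Here $C_\theta$ depends only on $\theta$.*

**Proof.** Take $r_1=1/2-1/(8d)$ and $L=\lceil4d/\theta\rceil$. Every open ball of radius $\theta r_1$ contains one of the $L^d$ open cubes of side $\theta(1-1/(2d))$ whose lowest vertex lies in $L^{-1}\mathbb Z^d$. Each of these cubes has volume at least $\theta^d/2$.

The probability that $n$ independent uniform points miss at least one of the cubes is at most $L^d\exp(-n\theta^d/2)$. Hence an admissible grid $Q_1$ with at most $\lfloor2d\theta^{-d}\ln L\rfloor+1$ points exists. By (6), $p_1\le\max\{4/\delta,4d\}$. Theorem 1 now bounds the first stage, and the later stages are counted as before. ∎

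We turn to the case where neither $\theta$ nor $\varepsilon$ is given. As in [8], the search is repeated in cycles. Each cycle divides its evaluations among trial parameters with summable weights, in the manner of Levin [16]. For positive integers $a,b$, put

$$\theta_{a,b}=\frac2{a+2-2^{-b}},\qquad w_{a,b}=\frac{2^{-b}}{a(a+1)}.$$

The weights sum to 1. For $\theta_{a,b}$, the numbers (5) are $k=a$ and $\delta=2^{-b}$.

**Algorithm 2**

Step 1. $t\leftarrow1$.

Step 2. For each pair $a,b\le t$, run Algorithm 1 with $\theta_{a,b}$, with $r_1=1/(4t)$, and with the uniform cubic first grid having $(a+2)t$ points in each coordinate. Place no limit on the number of stages, but interrupt the run after $\lfloor w_{a,b}2^t\rfloor$ evaluations.

Step 3. Set $t\leftarrow t+1$ and return to Step 2.

Let $N_f(\varepsilon)$ be the number of evaluations made up to the first evaluation at a point of $M_\varepsilon$.

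**Theorem 3.** *Let $0<\theta<1$ and $\liminf_{r\to0}V^f(r)/r\ge\theta$. Then, with $k$ and $\delta$ given by (5), Algorithm 2 satisfies*

$$\limsup_{\varepsilon\to0}\frac{N_f(\varepsilon)}{\ln(1/\varepsilon)}\le\frac{512\,k(k+1)^2}{\delta^3}\max\{k^d,d\}.$$

**Proof.** Let $b$ be the least positive integer with $\delta':=2^{-b}<\delta$. Then $\delta'\ge\delta/2$ and $\theta':=\theta_{k,b}<\theta$. Consider the run with the pair $(k,b)$ in cycle $t$. Its first grid is admissible, because $1/((k+2)t)<\theta'/(2t)$. For all large $t$ we have $V^f(r)\ge\theta'r$ whenever $r\le1/(4t)$, so Theorem 1 applies.

The first stage costs $O(t^d)=o(2^t)$ evaluations as $t\to\infty$. Every later stage costs at most $16\max\{k^d,d\}/\delta'$ and increases $\ln(1/r_i)$ by at least $\delta'/(k+1)$. The run therefore evaluates a point of $M_{\varepsilon_t}$, where

$$\ln\frac1{\varepsilon_t}=(1-o(1))\frac{2^t}D,\qquad D=\frac{16\,k(k+1)^2}{\delta'^3}\max\{k^d,d\}.$$

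As $\varepsilon\to0$, the first $t$ with $\varepsilon_t\le\varepsilon$ satisfies $2^{t-1}\le(1+o(1))D\ln(1/\varepsilon)$. The first $t$ cycles use fewer than $2^{t+1}$ evaluations. Thus the upper limit is at most $4D$, and $\delta'\ge\delta/2$ gives the claim. ∎

**Comment 2.** 1. Theorem 3 involves only the behavior of $V^f$ near zero. The accuracy at which its estimate takes effect depends on $f$.

2. Each of the other metrics $\rho'$ considered in [8] satisfies $\rho\le\rho'\le d\rho$. The corresponding sets $M'_r$ satisfy $M_{r/d}\subset M'_r\subset M_r$, so nondegeneracy does not depend on which of these metrics is used. Hence Algorithm 2 needs $O(\ln(1/\varepsilon))$ evaluations for every nondegenerate function in any of them. Optimal dependence on $d$ is claimed only for $\rho$.

## 6. Lower Bounds on the Number of Evaluations

First let $\theta\le2/3$, so that $k\ge2$. We compare the function $\|x\|$ with functions whose minimum lies at a vertex of a small cube about zero. Represent $X$ by $(-1/2,1/2]^d$.

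Fix $0<s<1/8$ and put $\bar r=s/(1-\theta)\le3s$. For $0<r<\bar r$, $\omega\in\{-1,1\}^d$ and $\ell\in\{1,\dots,\lceil k/2\rceil\}^d$, define

$$I_l(r)=\big(s+r-2l\theta r,\ s+r-2(l-1)\theta r\big),$$

$$H(\omega,\ell,r)=\{x:\omega_jx_j\in I_{\ell_j}(r)\text{ for all }j\},$$

$$G(\omega,\ell,r)=\{x\in H(\omega,\ell,r):\|x\|>r-s\}.$$

Since $(k+1)\theta\le2$, the intervals used here lie in $(s-r,s+r)\subset(-1/2,1/2)$. For fixed $\omega$ and $r$, the sets $H(\omega,\ell,r)$ are therefore disjoint open balls of radius $\theta r$ inside $B_r(s\omega)$.

**Lemma 2.** *Let $E$ be a measurable set whose closure does not contain $s\omega$. Suppose that for each $r\in(0,\bar r)$ there is an $\ell$ with $E\cap G(\omega,\ell,r)=\varnothing$. Then the function*

$$f(x)=\begin{cases}\|x\|,&x\in E,\\ \rho(x,s\omega)-s,&x\notin E,\end{cases}$$

*belongs to $\mathcal F_\theta$ and has the minimum point $x_*=s\omega$.*

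**Proof.** By the triangle inequality, $f(x)\ge\rho(x,s\omega)-s$ everywhere, and equality holds near $s\omega$. This gives Conditions 1–3. It also gives $f>r-s$ outside $B_r(x_*)$. Hence $M_r$ contains every point of $B_r(x_*)$, except possibly the points of $E$ with $\|x\|>r-s$.

For $r<\bar r$, it follows that $M_r$ contains one of the balls $H(\omega,\ell,r)$. For $r\ge\bar r$, we have $B_{\theta r}(0)\subset B_{r-s}(0)\subset B_r(x_*)$, so $M_r$ contains $B_{\theta r}(0)$. ∎

For odd $k$, balls belonging to different vertices can overlap. We account for this with the weights

$$w(\ell)=2^{-\#\{j:\ \ell_j>k/2\}}.$$

Let $\Lambda$ be the set of vectors $\ell$ with at least one coordinate equal to 1.

**Lemma 3.** *The following assertions hold.*

*(a) $\sum_\omega\sum_{\ell\in\Lambda}w(\ell)=k^d-(k-2)^d$.*

*(b) If $\ell\in\Lambda$ and $x\in G(\omega,\ell,r)$, then $s/2<\|x\|<4s$.*

*(c) For each $x$ there is an integer $n\ge0$ such that the triples $(\omega,\ell,r)$ with $x\in H(\omega,\ell,r)$ involve at most $2^n$ vectors $\omega$, and all of them have $w(\ell)\le2^{-n}$.*

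*(d) For fixed $x$ and $\omega$, these triples involve at most $dk$ vectors $\ell$.*

**Proof.** (a) In one coordinate the weights sum to $k/2$, and to $k/2-1$ if the index 1 is omitted. The total is $2^d\big((k/2)^d-(k/2-1)^d\big)$.

(b) We have $\|x\|<s+r<4s$. A coordinate with $\ell_j=1$ gives $\|x\|>s+r-2\theta r\ge s-r/3$. Adding three times this inequality to $\|x\|>r-s$ gives $4\|x\|>2s$.

(c) Put $\beta=0$ for even $k$, and $\beta=\theta\bar r=\bar r-s$ for odd $k$. For $l\le k/2$, the left end of $I_l(r)$ is at least

$$s+r-2\lfloor k/2\rfloor\theta r.$$

This expression is affine in $r$. At $r=\bar r$ it equals $(2/\theta-1-2\lfloor k/2\rfloor)\theta\bar r\ge\beta$. At $r=0$ it equals $s$, and $s\ge\beta$ because odd $k\ge3$ implies $\theta\le1/2$. Thus $I_l(r)\subset(\beta,\infty)$ for $l\le k/2$. For odd $k$, the one remaining interval lies in $(s-r,\infty)\subset(-\beta,\infty)$.

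Let $n$ be the number of coordinates with $|x_j|<\beta$, and suppose that $x\in H(\omega,\ell,r)$. In these $n$ coordinates we must have $\ell_j>k/2$. In each other coordinate, the inequality $\omega_jx_j>-\beta$ determines $\omega_j$.

(d) If $x\in H(\omega,\ell,r)$, then $\ell_j=\lceil(s+r-\omega_jx_j)/(2\theta r)\rceil$, which is monotone in $r$. Hence $\ell$ takes at most $1+d(\lceil k/2\rceil-1)\le dk$ values. ∎

**Theorem 4.** *Let $0<\theta\le2/3$, $0<\varepsilon<1/16$ and $J=\lceil\log_8(1/(16\varepsilon))\rceil$. Then*

$$N^*\ge\big(k^d-(k-2)^d\big)J.\tag{9}$$

*If a random search makes at most $N$ evaluations and, for each $f\in\mathcal F_\theta$, outputs a point of $B_\varepsilon(x_*)$ with probability at least $3/4$, then $N\ge(k^d-(k-2)^d)J/(2dk)$.*

**Proof.** Apply a deterministic search that guarantees accuracy $\varepsilon$ to $f_0(x)=\|x\|$, which belongs to $\mathcal F_\theta$. Let $Q$ be the set of evaluated points. Choose $s_0>2\varepsilon$ so that the numbers $s_i=8^is_0$, $0\le i<J$, are less than $1/8$ and no point $s_i\omega$ belongs to $Q$. This is possible because $8^{J-1}\cdot2\varepsilon<1/8$ and $Q$ is finite.

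Fix $s=s_i$ and $\omega$. The function of Lemma 2 with $E=Q$ agrees with $f_0$ on $Q$, so the search gives the same output for both. The two minimum points are more than $2\varepsilon$ apart, so this function cannot belong to $\mathcal F_\theta$. By Lemma 2, there is an $r(\omega)<\bar r$ such that $Q$ meets $G(\omega,\ell,r(\omega))$ for every $\ell$.

For each pair $(\omega,\ell)$ with $\ell\in\Lambda$, assign the weight $w(\ell)$ to one point of $Q\cap G(\omega,\ell,r(\omega))$. For fixed $\omega$ these sets are disjoint. By Lemma 3(c), each point thus receives total weight at most 1. By (a) and (b), the shell $s_i/2<\|x\|<4s_i$ contains at least $k^d-(k-2)^d$ points of $Q$. The $J$ shells are disjoint, which proves (9).

For a random search, $Q$ is random. At most countably many points belong to $Q$ with positive probability, so $s_0$ can be chosen so that almost surely no $s_i\omega$ belongs to $Q$. Fix $s=s_i$, $\omega$ and $\ell\in\Lambda$. Put $G=\bigcup_{0<r<\bar r}G(\omega,\ell,r)$, and let $U$ be an open ball about $s\omega$. Lemma 2 with $E=X\setminus(G\cup U)$ gives a function $f\in\mathcal F_\theta$.

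Run the search on $f_0$ and on $f$ with the same random choices. If $Q$ misses $G\cup U$, the outputs coincide and at least one run fails. This event therefore has probability at most $1/2$. Shrinking $U$ to its center, we find that $Q$ meets $G$ with probability at least $1/2$.

Multiply by $w(\ell)$ and sum over $i$, $\omega$ and $\ell\in\Lambda$. By Lemma 3(b)–(d), the sets $G$ containing any given point have total weight at most $dk$. Hence $dkN\ge(k^d-(k-2)^d)J/2$. ∎

The next theorem supplies the lower bound for $\theta>2/3$.

**Theorem 5.** *For each $\theta\in(0,1)$ there are $c_1,\varepsilon_1>0$ such that, for all $d$ and all $0<\varepsilon<\varepsilon_1$,*

$$N^*\ge\max\Big\{\tfrac12\theta^{-d},\ c_1d\ln\frac{\varepsilon_1}\varepsilon\Big\}.$$

**Proof.** Consider a deterministic search with $N$ evaluations that guarantees accuracy $\varepsilon\le1/4$.

*The first bound.* The functions $f_y(x)=\min\{\rho(x,y),\theta/2\}$ satisfy $V^{f_y}(r)\ge\min\{r,\theta/2\}$ and so belong to $\mathcal F_\theta$. Answer every evaluation with $\theta/2$. The points $y$ consistent with these answers form a set of volume at least $1-N\theta^d$. All of them must lie within $\varepsilon$ of the output. Hence $1-N\theta^d\le(2\varepsilon)^d\le1/2$.

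*Test functions for the second bound.* Put

$$\gamma=\frac{1-\theta}2,\qquad\lambda=\frac{1+\theta}2,\qquad t_n=\frac{\lambda^{n+1}}{2(1+\gamma)}\quad(n\ge0),$$

and fix a positive integer $L$ with $\lambda^L\le\gamma/4$. For a sequence $\omega_0,\omega_1,\dots$ of vectors in $\{-1,1\}^d$, define

$$y_0=0,\qquad y_{n+1}=y_n+\gamma(t_n-t_{n+1})\,\omega_{\lfloor n/L\rfloor},\qquad K_n=B_{t_n}(y_n).$$

The cubes $K_n$ are nested. Their only common point $x_*$ satisfies $\rho(x_*,y_n)\le\gamma t_n$, so it is interior to each of them. Put $f(x_*)=0$. For $x\ne x_*$, put $f(x)=t_n$, where $n$ is the first index with $x\notin K_n$. Conditions 1–3 hold.

Given $0<r<1/2$, take the least $n$ with $(1+\gamma)t_n\le r$. Then $K_n\subset B_r(x_*)$, and hence $K_n\subset M_r$. Also $r<(1+\gamma)t_n/\lambda$, so

$$V^f(r)\ge t_n>\frac{1+\theta}{3-\theta}\,r\ge\theta r.$$

Thus $f\in\mathcal F_\theta$.

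Now fix $\omega_0,\dots,\omega_{i-1}$. Different choices of $\omega_i$ give cubes $K_{(i+1)L}$ of radius at most $\gamma t_{iL}/4$, whose centers are at distance $2\gamma(1-\lambda^L)t_{iL}\ge3\gamma t_{iL}/2$. These cubes are therefore at least $\gamma t_{iL}$ apart.

*The answers.* We answer the evaluations in phases $i=0,1,\dots$. At the start of phase $i$, the vectors $\omega_0,\dots,\omega_{i-1}$ are fixed, all evaluated points lie outside $K_{iL}$, and the set $\Omega$ of candidates for $\omega_i$ is $\{-1,1\}^d$.

When $x$ is requested, discard the candidate, if there is one, for which $x\in K_{(i+1)L}$. Each remaining candidate determines $f(x)$, and at most $L$ different values occur. Return a most frequent value and keep only the candidates that give it. If $|\Omega|\ge2$, at least $(|\Omega|-1)/L\ge|\Omega|/(2L)$ candidates remain. When just one remains, fix it and begin the next phase.

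Every completed phase takes at least $d/\log_2(2L)$ evaluations. Suppose that the search stops after $i$ completed phases. Then at least two candidates for $\omega_i$ remain. So two functions of $\mathcal F_\theta$ agree with all the answers and have minimum points at least $\gamma t_0\lambda^{iL}$ apart. It follows that $\gamma t_0\lambda^{iL}\le2\varepsilon$, and

$$N\ge\frac{d\,i}{\log_2(2L)}\ge\frac{d\,\ln\big(\gamma t_0/(2\varepsilon)\big)}{L\ln(1/\lambda)\log_2(2L)}.$$

This is the second bound, with $\varepsilon_1=\gamma t_0/2<1/4$. ∎

**Corollary.** *The estimates (2) and (3) hold.*

**Proof.** For $\theta\le2/3$, combine Theorems 2 and 4, using $k^d\ge d$ and $k^d-(k-2)^d\ge2k^{d-1}$. For $\theta>2/3$, combine Statement 1 and Theorem 5. ∎

## 7. Conclusion

In the maximum metric, the optimal coefficient of $\ln(1/\varepsilon)$ for deterministic search on $\mathcal F_\theta$ is $\max\{(\lfloor2/\theta\rfloor-1)^d,\,d\}$, up to factors depending only on $\theta$. A grid search that uses only comparisons attains this order. For $\theta\le2/3$, randomization can save at most a factor of order $d$. For $\theta>2/3$, the exponential cost is paid once, and each further digit of accuracy costs $O_\theta(d)$ evaluations.

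The initial cost for $\theta>2/3$ has been determined only up to the factor $d^2\ln(2d)$. The optimal dependence on $d$ in the other metrics of [8] is not settled here.
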